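# Goal Achievement and Average Reward in Partially Observable Stochastic Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the equivalence between maximizing reward and reaching a goal extends in finite partially observable Markov decision processes (POMDPs). Let the entries of a model be polynomials, with nonnegative rational coefficients, in the probabilities of heads and tails of finitely many coins. We determine exactly which functions of the coins' biases can be the optimal probability of reaching a goal, and which can be the optimal long-run (lower limit) average of rewards in [0,1]. The two classes coincide once we fix which biases equal 0 or 1, and differ otherwise. For rational models, a single goal POMDP with no observations and two adjustable probabilities reproduces every average value up to an arbitrarily small known offset. For a fixed offset, its description has linear length. Reproducing the value with no offset can require length exponential in the number of states, and exponential length suffices. These transformations preserve values rather than plans.

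---

Two robots share a warehouse. One must deliver a parcel, and we judge it by the probability that the parcel arrives. The other sweeps forever, and we judge it by the fraction of time that the floor is clean. Their problems look quite different. The courier's success is settled at a finite moment, while the sweeper's score concerns the whole future. A habit that carries a one-in-a-million risk of falling down the stairs hardly matters to the courier, but it ruins the sweeper.

Can sweeping nevertheless be posed as a delivery? If the sweeper always knows its position, it can compute the best rate for each region in which it could stay forever, and treat those regions as destinations. With poor sensors, such rates cannot in general be computed, or even approximated. We will see that the answer is still yes, provided we say in advance which risks are exactly zero.

## 1 Introduction

Kaelbling, Littman and Cassandra [10, Section 6.5] recall that a discounted problem that is completely observable, or has a finite horizon, can be rewritten as a goal problem of similar size. They observe that this leaves no evident technical distinction between acting indefinitely and acting until a goal is reached. They also suggest that average reward is often the more suitable criterion.

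The rewriting they describe turns the discount into a chance of stopping at each step. Average reward supplies no such chance. Nor can we compute a sufficiently small one, because discounted values can be approximated by an algorithm and average values cannot [12].

We make two contributions. The first is an exact description of the values that each objective can express as functions of a model's probabilities (Theorems 2 and 3). It extends the equivalence to average reward whenever the pattern of zeros and ones in the model is fixed, and shows that this restriction cannot be dropped. The second concerns size. For rational models, a linear-size transformation exists if a small offset in the value is allowed (Theorem 6). Exact equality has exponential cost in the worst case (Theorem 7).

Sections 2 and 3 define the models and state the characterization. Section 4 gives the main construction, and Section 5 studies size. Section 6 discusses earlier work, including the ideas that we borrow.

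## 2 Two Objectives

### 2.1 Basic Framework

A POMDP is a tuple ⟨S, A, T, R, Ω, O⟩ of states, actions, transition probabilities, rewards, observations and observation probabilities, as in [10], together with an initial belief b₀. All sets are finite, and rewards lie in [0,1]. A policy sees only past actions and observations. The POMDP is *blind* if it has one observation, in which case a policy is a possibly random sequence of actions.

A *goal POMDP* has a designated absorbing state. Its *goal value* is the supremum, over policies, of the probability of reaching that state. The *average value* of a POMDP M is

v(M) = sup over policies of E[ liminf_{t→∞} (r₀ + ⋯ + r_{t−1})/t ],

where r_i is the reward on step i. This is also the limit of the normalized finite-horizon and discounted optimal values [17, 19].

A POMDP is *rational* if all its entries are rational. Its *length* is the number of bits in its tables, with numerators and denominators written in binary.

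### 2.2 Plan Graphs

A *plan graph* is a finite directed graph with a start node, an action at each node, and one outgoing arc for each observation. Executing it produces a Markov chain on (node, state) pairs. The expected long-run average reward of a finite chain is its *gain*. We rely on the following theorem.

**Finite-memory theorem** (Chatterjee, Saona and Ziliotto [4]). *The average value of a finite POMDP is the supremum of the gains of its plan graphs.*

We also need an elementary estimate.

**Lemma 1.** *Suppose that every nonzero initial probability, transition probability and reward of an N-state Markov chain is at least θ. Then its gain is either zero or at least θ^{2N}/N.*

PROOF. If the gain is positive, some reachable recurrent class contains a rewarding state. The class is reached with probability at least θ^N. One of its states has stationary probability at least 1/N and reaches the rewarding state in fewer than N steps. The rewarding state therefore has stationary probability at least θ^{N−1}/N, and it pays at least θ. ∎

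### 2.3 Families of Models

Take k ≥ 0 coins with biases p = (p₁, …, p_k) ∈ [0,1]^k. We call the 2k numbers p_i and 1 − p_i the *sides*, and write them c₁, …, c_{2k}. A *coin polynomial* is a polynomial in the sides with nonnegative rational coefficients.

A *family* is a model whose probabilities and rewards are coin polynomials and which is a POMDP for every p in the cube. When k = 0, it is just a rational POMDP. Every POMDP with real entries belongs to a family: use one coin for each reward, and generate each distribution by a sequence of binary choices.

A *face* of the cube is obtained by specifying, for each i, whether p_i = 0, p_i = 1, or 0 < p_i < 1. For a face F, let J_F be the set of indices of the sides that are positive on F, and put

μ_F(p) = ½ ∏_{j∈J_F} c_j(p).

We use two facts about coin polynomials.

**(P1)** A coin polynomial either vanishes on F or is at least μ_F^n on the whole cube for some n ≥ 1. Indeed, if it is positive somewhere on F, it has a monomial that uses only sides in J_F.

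**(P2)** If some coin polynomials have coefficients that total at most 1, then 1 minus their sum is a coin polynomial. This follows from 1 − x₁⋯x_r = Σ_i x₁⋯x_{i−1}(1 − x_i), since the complement of a side is a side.

Finally, a function f is *lower semicomputable on* X ⊆ [0,1]^k if some algorithm lists pairs (B, t), with B a rational open box and t ∈ (0,1) rational, such that

f(p) = sup { t : (B, t) is listed and p ∈ B } for all p ∈ X.

The supremum of the empty set is 0. This is the effective form of lower semicontinuity.

## 3 Which Functions Are Values?

### 3.1 The Characterization

**Theorem 2.** *A function f : [0,1]^k → [0,1] is the goal value of a family if and only if*

1. *f is lower semicomputable on the cube; and*
2. *for every face F, either f vanishes on F, or f ≥ μ_F^n on the whole cube for some n.*

**Theorem 3.** *A function f : [0,1]^k → [0,1] is the average value of a family if and only if, for every face F,*

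1. *f is lower semicomputable on F; and*
2. *either f vanishes on F, or f ≥ μ_F^n on F for some n.*

*In both theorems the family can be taken to be blind.*

The proofs are in the appendix. The main work is done in Section 4.

### 3.2 Comparing the Objectives

The two theorems impose the same conditions within a face. Only the first connects different faces.

**Corollary 4.** *For every family and every face F, there is a blind goal family over the same coins whose goal value equals the first family's average value throughout F.*

Thus, once we fix which entries of a POMDP equal 0 or 1, one goal model serves for all real values of the remaining entries. It uses those entries only as coins to be flipped.

The restriction to a face is necessary. Suppose the sweeper earns 1 per step until it falls, and falls with probability p on each step. Its average value is 1 at p = 0 and 0 elsewhere. This function is not lower semicontinuous, so it is not a goal value.

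Two further consequences show how much a goal problem can express.

- Taking k = 0, the goal values of rational POMDPs are exactly the limits in [0,1] of computable nondecreasing sequences of rationals. The same holds for average values.
- Let f(p) = 1 − 1/(2d) when p is a fraction with least denominator d, and f(p) = 1 otherwise. For each t < 1, the set where f ≤ t is finite and computable, and f ≥ ½ everywhere. So some blind goal family with one coin has value 1 exactly when the bias is irrational.

## 4 Building a Goal Problem

**Proposition 5.** *Let F be a face and F ⊆ X ⊆ [0,1]^k. Let f : X → [0,1] be lower semicomputable on X, with f ≥ μ_F^n on X for some n ≥ 1. Then there is a blind goal family whose value equals f on F, is at most f on X, and is zero wherever μ_F = 0.*

Write μ = μ_F and J = J_F, and let D be the set of points of X at which μ > 0. On D we work with the odds against success,

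ψ = 1/f − 1, which satisfy 0 ≤ ψ ≤ μ^{−n}.

The agent will recite computations that print upper bounds on ψ. The environment will then end the game with the printed odds. The difficulty is to ensure that honest recitations lose nothing in the limit, while dishonest ones never do better than f.

### 4.1 Bounds on the Odds

A *term* is a product of factors, each equal to ½ or to 1/c_j for some j ∈ J. Repetitions and the empty product are allowed. A *bound* is a finite sum of terms.

We first produce a computably enumerable set Φ of bounds such that

φ ≥ ψ on D for every φ ∈ Φ, and inf_{φ∈Φ} φ = ψ on F.  (1)

Take a pair (B, t) from the list for f. Take positive dyadic rationals r_j, for j ∈ J, such that the set

E = { p ∈ [0,1]^k : c_j(p) > r_j for all j ∈ J }

is contained in B. This condition is decidable, because E is a box. For each positive dyadic u ≥ 1/t − 1 and each integer ℓ ≥ 1, put into Φ the function

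φ = u + μ^{−n} Σ_{j∈J} (r_j/c_j)^ℓ.

Its coefficients are positive dyadic rationals, so it can be written as a bound.

Let p ∈ D. If p ∈ E, then f(p) ≥ t, so φ(p) ≥ u ≥ ψ(p). Otherwise some ratio r_j/c_j(p) is at least 1, so φ(p) ≥ μ^{−n} ≥ ψ(p).

Now let p ∈ F, and choose a listed pair with p ∈ B and t close to f(p). As the r_j increase to c_j(p), the set E shrinks to {p}. We can therefore arrange p ∈ E ⊆ B. Then φ(p) → u as ℓ → ∞, and u can be taken arbitrarily close to 1/t − 1. This proves (1).

### 4.2 Checking a Computation

We print a bound by listing its terms, each as a parenthesized string of factors. A Turing machine can be simulated by a machine with finitely many nonnegative counters [13]. So there is a counter machine that guesses an index, prints the corresponding member of Φ, empties its counters and stops.

We represent this machine by a finite directed graph with a start vertex and an end vertex. Each edge either prints a symbol or carries an instruction inc_i, dec_i or zero_i for some counter i. Counters range over all integers. A *run* is any path from start to end. It is *honest* if, starting with all counters at zero, it executes zero_i only when counter i is zero, and it ends with all counters at zero.

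The usual instruction "decrement counter i, which must be positive" can be expressed with an auxiliary counter z:

dec_i (dec_i inc_z)* zero_i (inc_i dec_z)* zero_z.

Starting from counter values x and z = 0, this can be executed honestly exactly when x ≥ 1, and it leaves x − 1 and 0. Hence honest runs print exactly the members of Φ.

For each counter i, cut a run π into stretches at the instructions zero_i. The run is honest exactly when, for every i, the net change Δ of counter i in each of its stretches is zero. Put K = 4μ^{−n} and

C(π) = ∏_i ∏_{stretches for i} (K^Δ + K^{−Δ})/2.

On D, we have

C(π) = 1 if π is honest, and C(π) ≥ K/2 = 2μ^{−n} ≥ 2 otherwise.  (2)

Let φ(π) be the sum of the correctly parenthesized terms printed by π. This is nonnegative for every run, and it is the printed member of Φ for an honest run.

### 4.3 Making Dishonesty Unprofitable

The penalty in (2) is not enough by itself, because a dishonest run may print an arbitrarily small number. We deal with this by averaging several runs, and by charging a fee that becomes small only when there are many of them.

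Our *letters* are the edges of the graph and a separator #. For a word w = π₁# ⋯ π_N# consisting of N ≥ 1 runs, define

Y(w) = N,

Z(w) = ( ∏_i C(π_i) ) · ( Σ_i φ(π_i) + N·2^{−N} ).

For all other words put Y = Z = 0. We claim that

Z(w) ≥ ψ·Y(w) on D for every w, and inf_{w : Y(w)>0} Z(w)/Y(w) = ψ on F.  (3)

Suppose that e of the N runs are dishonest. If e < N, then (1) and (2) give

Z/Y ≥ 2^e · ((N − e)/N) · ψ ≥ ψ,

because N/(N − e) ≤ 1 + e ≤ 2^e. If e = N, the fee alone gives

Z/Y ≥ (2μ^{−n})^N · 2^{−N} ≥ μ^{−n} ≥ ψ.

Finally, N copies of an honest run that prints φ give Z/Y = φ + 2^{−N}. Together with (1), this proves (3).

### 4.4 From Weights to Probabilities

A *weighted automaton* has an initial row vector α, a matrix W_a for each letter a, and a final column vector η. Its value on a₁⋯a_r is αW_{a₁}⋯W_{a_r}η. We allow as weights the polynomials, with nonnegative rational coefficients, in the c_j and 1/c_j for j ∈ J. Both K and 1/K are allowed weights. Sums and products of automaton values are again automaton values, by disjoint unions and tensor products.

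Each ingredient of Y and Z has such an automaton.

- A deterministic automaton checks that the word consists of runs, each followed by #.
- The number N is computed by two states that loop on every letter, with an additional arc from the first to the second on #. The factor 2^{−N} needs one state.
- The contribution of counter i to ∏C is computed by two states σ = ±1, with initial weights ½ and final weights 1. The instructions inc_i and dec_i loop with weights K^σ and K^{−σ}. On zero_i and on #, the automaton moves to each state with weight ½. All other letters loop with weight 1.
- The sum Σφ(π_i) is computed by three states, *before*, *inside* and *after*. The first is initial, the last is final, and both loop with weight 1 on every letter. Printing "(" may lead from *before* to *inside*, and printing ")" leads from *inside* to *after*, each with weight 1. At *inside*, printing a factor loops with that factor as its weight, and counter instructions loop with weight 1. There are no other arcs.

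Take the disjoint union of the resulting automata for Y and Z. It has one initial vector α, matrices W_a, and two final vectors η_Y and η_Z.

Multiply every entry by λ = μ^m. For large m, all entries become coin polynomials divisible by μ. Moreover, the coefficients total at most 1 in λα, in each row of each λW_a, and in each pair λη_Y(s), λη_Z(s).

The blind POMDP has the states of this automaton, an initial state *idle*, and absorbing states *goal* and *fail*. Its actions are the letters and two further actions.

- *Begin* moves from any nonabsorbing state according to λα.
- A letter a moves from an automaton state according to λW_a.
- *End* moves from an automaton state s to *goal* with probability λη_Y(s), and to *fail* with probability λη_Z(s).

All remaining probability goes to *idle*, which is left only by *begin*. By (P2), this is a family. Where μ = 0, the goal is unreachable.

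Fix p ∈ D and a sequence of actions. Absorption can occur only at the last step of a block *begin*, w, *end*, where w is a word of letters. Given no earlier absorption, this block leads to *goal* and *fail* with probabilities λ^{|w|+2}Y(w) and λ^{|w|+2}Z(w). Summing (3) over blocks gives

Pr(fail) ≥ ψ·Pr(goal).

Hence Pr(goal) ≤ 1/(1 + ψ) = f. Random action sequences do no better.

On the other hand, repeating a single block with Y(w) > 0 forever reaches the goal with probability Y(w)/(Y(w) + Z(w)). By (3), the supremum of this quantity is f on F. This proves Proposition 5. ∎

## 5 The Size of the Transformation

### 5.1 One Goal Problem for All Models

**Theorem 6.** *There is a fixed blind goal family U with two coins that has the following property. From a rational POMDP M of length L, one can compute in polynomial time a bias p_M of O(L) bits such that, for every q ∈ (0,1), the goal value of U at (p_M, q) is max{v(M), q}. Another fixed family has the same property with value q + (1 − q)v(M).*

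PROOF. Double each bit of the description of M and append 01. The resulting strings are prefix-free, so the open dyadic intervals I_M that they specify are disjoint. Let p_M be the midpoint of I_M.

On the face F = (0,1)², define f(p, q) = max{v(M), q} when p ∈ I_M, and f(p, q) = q when p lies in no such interval. The gain of a plan graph for M is a rational number computable from M and the graph. By the finite-memory theorem, f is lower semicomputable on F. Also f ≥ q ≥ μ_F. Apply Proposition 5 with X = F. The same argument applies to q + (1 − q)v(M). ∎

For q = 2^{−m}, the resulting POMDP has a fixed number of states and length O(L + m). With the second family, the average value can be recovered exactly by undoing a known affine map. Thus the similar-size equivalence in [10] extends to average reward if we allow an offset.

### 5.2 The Cost of Exact Equality

**Theorem 7.**

*(a) For every m ≥ 1 there is a blind rational POMDP M, with 4m + 1 states and length polynomial in m, such that every rational goal POMDP with goal value v(M) has length at least 2^m.*

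*(b) For every rational POMDP M with state set S and length L, some blind rational goal POMDP of length at most 2^{|S|}·L^{O(1)} has goal value v(M).*

Part (b) is proved in the appendix. For part (a), imagine an agent that must count in binary while an inspector secretly watches one digit.

PROOF OF (a). The states are an absorbing state *dead* and the triples (i, x, z), where 1 ≤ i ≤ m and x, z ∈ {0,1}. Here i is the watched position, x is its digit, and z is a flag. Initially i is uniform, x = 0 and z = 1. The actions are a₁, …, a_m and *collect*.

- Action a_j is legal if i < j and x = 1, if i = j and x = 0, or if i > j. It flips x when i ≤ j. It also sets z to 0 with probability ½.
- *Collect* is legal if x = 1. It pays z and restarts from the initial distribution.

An illegal action leads to *dead*. There are no other rewards.

Divide an action sequence into rounds, each ending with *collect*. Given the digits for all m positions, exactly one action is legal for every i. It is a_j if j is the lowest position holding 0, and *collect* if there is no such position. So exactly one round is legal for every i. It makes 2^m − 1 increments and then collects. It lasts 2^m steps and pays 1 with probability 2^{−(2^m−1)}.

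Every other round leads to *dead* with probability at least 1/m, because i is drawn afresh. A sequence with infinitely many such rounds therefore has average reward zero almost surely. So does a sequence that collects only finitely often. Every remaining sequence eventually repeats the legal round, and the best choice is to do so from the start. By the law of large numbers,

v(M) = 2^{−(2^m + m − 1)}.

Now take a rational goal POMDP of length L′ with positive value. Choose a shortest positive-probability path from the support of its initial belief to the goal, and play that path's actions regardless of observations. The success probability is at least a product of distinct nonzero table entries. A nonzero entry written with ℓ bits is at least 2^{−ℓ}, so the value is at least 2^{−L′}. If the value equals v(M), then L′ ≥ 2^m. ∎

## 6 Related Work

### 6.1 Objectives

For completely observable models, average reward reduces to reachability by solving and collapsing end components; see Ashok et al. [2]. Recent work on approximating average values in POMDPs treats subclasses, such as revealing models [1].

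For general POMDPs, the closest result is that of Chatterjee, Saona and Ziliotto [4]. From their finite-memory theorem they deduce that the approximation problem is recursively enumerable, and that the value is lower semicontinuous under perturbations that preserve supports. The necessity half of Theorem 3 is a modest extension of these consequences. The converse halves of Theorems 2 and 3, and the resulting transformations, are new to our knowledge.

### 6.2 Checking Computations

Testing the equality of two counts by comparing exponentially small probabilities is due to Freivalds [8]. Condon and Lipton [6] used this test, with repetition, to check counter machines. Madani, Hanks and Condon [12] drew the consequences for planning. Rote [18] proved undecidability of a threshold problem for a fixed probabilistic automaton. Dimitrijevs and Yakaryılmaz [7] let a finite verifier extract information from a coin's bias with a prover's help. Section 4 builds on these ideas.

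Combining [4] and [6] already gives a computable reduction from the question "is v(M) > t?" to a question about goal probability. That reduction separates high values from low ones for one threshold. Our construction prescribes the value exactly, simultaneously at all real biases. The additional steps are the bounds of Section 4.1 and the averaging argument of Section 4.3.

The hidden-digit counter in Theorem 7 is a standard device from automata theory. Collapsing a controller onto sets of states, as we do in the appendix, is also familiar; see [3].

### 6.3 Dependence on Parameters

Gimbert and Oualhadj [9] gave an automaton whose value jumps as a bias crosses ½. Novikov [15] showed that the asymptotic value of a POMDP is lower semicontinuous in a stage-duration parameter on (0,1), and that this can fail at 1. Theorems 2 and 3 describe everything that can happen when arbitrary families are allowed.

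Our statements resemble those for Bernoulli factories, which simulate a coin of bias f(p) from coins of bias p. Keane and O'Brien [11] characterized the possible f for one coin. Mossel and Peres [14] showed that finite automata yield rational functions. Paes Leme and Schneider [16] gave conditions on the faces of the cube for several coins. Our polynomial lower bounds are one-sided versions of such conditions. In our setting the environment is finite, and the extra expressive power comes from the agent's optimization.

## 7 Extensions and Conclusions

Goal achievement expresses every long-run average value of a finite POMDP, even without observations. Two limits remain. The goal model must depend on which entries are exactly zero or one, and exact equality can require an exponentially long description.

Our construction is not a practical planning method. Its good plans are extremely long recitations of computations, and they bear little resemblance to good plans for the original problem. We do not know whether a polynomial-size transformation can also translate near-optimal plan graphs efficiently in both directions. We have also left aside the expected upper limit of average reward, to which the finite-memory theorem does not apply.

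## A Appendix

Given finitely many blind families over the same coins, we can form one whose value is their maximum. We add an initial state in which the first action selects a family. Actions that have no meaning in the current state lead to an absorbing state with no reward. For goal problems we merge the goal states. An empty collection gives value zero.

**Proof of Theorem 2.** The goal value is the supremum, over finite deterministic policy trees, of the probability of reaching the goal before the tree ends. Each such probability is a coin polynomial computable from the tree.

List (B, t) whenever one of these polynomials exceeds t throughout B ∩ [0,1]^k. For a given tree this is decidable, by Tarski's procedure for the real field. By continuity of the polynomials, the list establishes condition 1. If f is positive at a point of F, so is one of the polynomials, and (P1) gives condition 2.

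Conversely, for every face F on which f does not vanish, apply Proposition 5 with X equal to the cube. Each resulting family has value at most f everywhere and equal to f on its own face. Their maximum is f. ∎

**Proof of Theorem 3.** Fix a face F and a plan graph. The entries of the induced chain are coin polynomials. By (P1), their pattern of zeros is constant on F, so the recurrent classes are constant too.

The absorption probabilities and stationary distributions solve linear systems that are nonsingular throughout F. Thus the gain is a rational function of p, continuous on F and computable from the graph. List (B, t) whenever one of these gains exceeds t throughout B ∩ F. By the finite-memory theorem, this establishes condition 1.

If f is positive at a point of F, some plan graph has positive gain there. That graph has positive gain throughout F, since positivity depends only on the pattern of zeros. By (P1), the nonzero entries of its chain are all at least μ_F^d on F for some d. If the chain has N states, Lemma 1 gives

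f ≥ μ_F^{2Nd}/N ≥ μ_F^{2Nd+N} on F,

where we used μ_F ≤ ½. This is condition 2.

Conversely, for every face F on which f does not vanish, apply Proposition 5 with X = F. Pay reward 1 in the goal state and 0 elsewhere. If J_F omits any sides, also let the goal state move to *fail* on every step with probability

(1/(2k)) Σ_{j∉J_F} c_j.

By (P2), this is still a family. There are three cases.

- On F, the goal state is never left, so the average value is f.
- If a side in J_F is zero, the goal is unreachable, so the average value is zero.
- At every other point outside F, some side outside J_F is positive. The goal state is then almost surely left for good, so the average value is again zero.

The maximum of these families has average value f. ∎

**Proof of Corollary 4.** If the average value vanishes on F, use a model with an unreachable goal. Otherwise combine Theorem 3 with Proposition 5, taking X = F. ∎

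**Proof of Theorem 7(b).** The case v(M) = 0 is trivial, so suppose v(M) > 0. It suffices to show that

log₂(1/v(M)) ≤ 2^{|S|}·L^{O(1)}.  (4)

We can then apply Theorem 6 with q the largest power of ½ strictly below v(M).

By the finite-memory theorem, some plan graph has positive gain. Its chain has a reachable recurrent class 𝒞 that contains a rewarding pair. For a node y, put

B_y = { s : (y, s) ∈ 𝒞 }.

Write y·o for the successor of y on observation o. The *option* of y consists of its action and the map o ↦ B_{y·o}. There are at most |A|·2^{|S||Ω|} distinct options.

Consider a randomized controller whose memory is one of the nonempty sets B_y. With memory B, it chooses uniformly among the distinct options of nodes y with B_y = B. It takes the chosen action and updates its memory by the chosen map. If an observation produces the empty set, it acts arbitrarily from then on.

Let 𝒞′ = { (B_y, s) : (y, s) ∈ 𝒞 }. This set is closed under the new controller. Indeed, if (B, s) ∈ 𝒞′ and the chosen option belongs to y, then s ∈ B = B_y. Hence (y, s) ∈ 𝒞, and all its successors lie in 𝒞. Every transition within 𝒞 has an image in 𝒞′, so 𝒞′ is irreducible. It also contains a pair with positive expected reward.

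The chain on 𝒞′ has N ≤ |S|·2^{|S|} states. Its nonzero transition probabilities and expected rewards are at least

θ = 2^{−2L}/(|A|·2^{|S||Ω|}).

Choose any (B, s) ∈ 𝒞′. The state s is reachable in M. As in the proof of part (a), a fixed sequence of actions along a shortest path reaches it with probability at least 2^{−L}. Play that sequence, and then start the randomized controller with memory B. Rewards are nonnegative, so Lemma 1 gives

v(M) ≥ 2^{−L}·θ^{2N}/N.

Since |S|, |A| and |Ω| are at most L, this proves (4). ∎

## References

[1] A. Asadi, K. Chatterjee and D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099, 2026.

[2] P. Ashok, K. Chatterjee, P. Daca, J. Křetínský and T. Meggendorfer. Value iteration for long-run average reward in Markov decision processes. In *CAV*, 2017.

[3] K. Chatterjee and M. Chmelík. POMDPs under probabilistic semantics. *Artificial Intelligence*, 221, 2015.

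[4] K. Chatterjee, R. Saona and B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 47(1), 2022.

[5] A. Condon. The complexity of stochastic games. *Information and Computation*, 96(2), 1992. (A source of the discounted transformation recalled in [10].)

[6] A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. In *FOCS*, 1989.

[7] M. Dimitrijevs and A. Yakaryılmaz. Probabilistic verification of all languages. arXiv:1807.04735, 2018.

[8] R. Freivalds. Probabilistic two-way machines. In *MFCS*, 1981.

[9] H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: Decidable and undecidable problems. In *ICALP*, 2010.

[10] L. P. Kaelbling, M. L. Littman and A. R. Cassandra. Planning and acting in partially observable stochastic domains. *Artificial Intelligence*, 101, 1998.

[11] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2), 1994.

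[12] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

[13] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] E. Mossel and Y. Peres. New coins from old: Computing with unknown bias. *Combinatorica*, 25(6), 2005.

[15] I. Novikov. Strategies in POMDPs with stage duration. arXiv:2603.16055, 2026.

[16] R. Paes Leme and J. Schneider. Multiparameter Bernoulli factories. *Annals of Applied Probability*, 33(5), 2023.

[17] D. Rosenberg, E. Solan and N. Vieille. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30(4), 2002.

[18] G. Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. In *MFCS*, 2025.

[19] X. Venel and B. Ziliotto. Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM Journal on Control and Optimization*, 54(4), 2016.
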